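\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\hilb}{hilb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment*{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

\title{Limits of Bounding Hilberg's Exponent from a Single Text}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  According to Hilberg's conjecture, adjacent blocks of a text share an amount of information that is a power of their length. The exponent of this law has been bounded by computing the pointwise mutual information of a universal code on one text, although the known justification concerns expectations. We determine the reach of this method for stationary sources over a finite alphabet, with exponents defined as upper limits over all block lengths. First, almost surely, the exponent of a strongly universal distribution is no smaller than the true exponent and no smaller than the exponent of its own pointwise redundancy. Second, every Borel statistic that bounds the true exponent almost surely for all stationary sources, nonergodic ones included, is matched or improved by a single, possibly uncomputable, universal distribution. Third, the first result fails if the code is not consistent across block lengths or if only powers of two are inspected. For any source whose longest repeats are $O(n^\theta)$ with $\theta<1$, there is a universal code whose pointwise mutual information is almost surely eventually zero, and a universal distribution with the same property along the powers of two.
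\end{abstract}

\section{Introduction}

Hilberg \cite{Hilberg90} conjectured a power law for the entropy of natural language, which makes the mutual information of two neighboring blocks of length $n$ proportional to $n^\beta$. D\k{e}bowski \cite{Switch} bounded $\beta$ by an analogous exponent $\gamma$, measured for a universal code on the prefixes of a single text. Replacing the Lempel-Ziv code with the switch distribution, he lowered the estimate from $0.94$ to $0.83$. In this paper we ask how far such bounds can be pushed. Can a universal code report an exponent below the true one? Can a statistic unrelated to compression give a better bound than all universal codes?

We begin with the notation. Let $\mathbb{A}=\{1,\dots,D\}$ and $\Omega=\mathbb{A}^{\mathbb{Z}}$, with coordinates $X_i$, blocks $X_m^n=(X_m,\dots,X_n)$, and the shift $\sigma$ given by $X_i\circ\sigma=X_{i+1}$. Logarithms are binary. A \emph{code} is a nonnegative function $P$ of strings such that $\sum_{|w|=n}P(w)\le 1$ for each $n$. It is a \emph{distribution} if it equals $1$ on the empty string and satisfies the consistency condition
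\begin{align}
  \label{Consistency}
  \sum_{a\in\mathbb{A}}P(wa)=P(w).
\end{align}
A distribution is \emph{stationary} if also $\sum_a P(aw)=P(w)$, and then we identify it with a shift-invariant measure on $\Omega$. The pointwise entropy and the pointwise mutual information are
\begin{align}
  H^P(w)=-\log P(w),\qquad I^P(u;v)=H^P(u)+H^P(v)-H^P(uv).
\end{align}
Let $h_Q$ be the entropy rate of a stationary $Q$. A code is \emph{strongly universal} if $\limsup_n H^P(X_1^n)/n\le h_F$ holds $F$-almost surely for each stationary ergodic $F$. It is \emph{weakly universal} if $\E_Q H^P(X_1^n)/n\to h_Q$ for each stationary $Q$.

Two placements of the blocks occur in the literature. The \emph{initial} convention of \cite{Switch} takes $(U_n,V_n)=(X_1^n,X_{n+1}^{2n})$, and the \emph{centered} convention of \cite{Exponents} takes $(U_n,V_n)=(X_{-n+1}^0,X_1^n)$. Our results hold for both, so let either one be fixed. We put
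\begin{align}
  \hilb s_n=\limsup_{n\to\infty}\frac{\log\max\{1,s_n\}}{\log n},
  \qquad
  I^P_n=I^P(U_n;V_n),
  \qquad
  \gamma_P=\hilb I^P_n.
\end{align}
Thus $\gamma_P$ is a function of the text. If the text is drawn from $Q$, then $\gamma_Q$ is the true Hilberg exponent $\beta$, whereas $\gamma_P$ for a universal $P$ is the codewise exponent $\gamma$.

The known comparison of these exponents rests on the excess-bound lemma of \cite{Vocabulary}, which in a quantitative form reads as follows. If $f(n)\ge 0$, $f(n)/n\to 0$, and
\begin{align}
  \label{Excess}
  f(2n)\ge 2f(n)-Kn^b
\end{align}
with $0<b<1$, then a telescoping sum gives $f(n)=O(n^b)$. It follows that $\hilb\E_Q I^Q_n\le\hilb\E_Q I^P_n$ for weakly universal codes, see \cite{Perigraphic} and \cite[Eq.~(55)]{Orders}. These expectations are not what is measured in the experiment, and \cite{Switch} bridges the gap by assuming that both power laws hold uniformly. For $P=Q$ and for Kolmogorov complexity, pointwise and expected exponents were related in \cite{Exponents} up to a term involving the variance. That paper left open whether pointwise exponents of different codes can be compared, even for a stationary measure $Q$ and its random ergodic component $F$.

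Our first result answers this question for the upper limits considered here. For every stationary $Q$ and every strongly universal distribution $P$, we prove that
\begin{align}
  \label{Chain}
  \gamma_F\le\gamma_Q\le\gamma_P\qquad\text{$Q$-almost surely.}
\end{align}
No uniformity, mixing, or moment condition is needed. Moreover, the pointwise redundancy of $P$ on the observed text is at most $n^{\gamma_P+o(1)}$. The difficulty is that a bound on $\gamma_P$ yields an analogue of (\ref{Excess}) only at some positions of the text. These may have a small density, so repeated halving of a block soon runs out of them. We overcome this by a pathwise version of the excess-bound lemma. Its proof cuts a long orbit into intervals, as in Steele's proof of the subadditive ergodic theorem \cite{Steele89}. Unlike the almost subadditive ergodic theorem of Derriennic \cite{Derriennic83}, it uses only equal splits on a set of positive measure, and it yields a rate.

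The second result is a converse. Suppose that a Borel function $T$ of the text satisfies $T\ge\gamma_Q$ almost surely for every stationary $Q$. We show that there is one universal distribution $P$ with $T\ge\gamma_P$ almost surely for every stationary $Q$. Hence, computability aside, the method of \cite{Switch} can be improved only by what a better distribution would also achieve. The statement is related to the redundancy-capacity theorem, see \cite{MerhavFeder95}, which concerns a fixed block length, and to the minimax optimality of Bayesian mixtures \cite{Ryabko}, which concerns the expected loss per symbol.

The third result shows that (\ref{Chain}) does not follow from universality alone. We modify the switch distribution by restarting it at suitable places, chosen with the help of a random seed. The resulting code is strongly and weakly universal for every seed. Yet on any text without very long repeats, for almost every seed, its pointwise mutual information is eventually zero. This code violates (\ref{Consistency}), but it agrees with a universal distribution on blocks of length $2^j$, which are the lengths tabulated in \cite{Switch}. Thus neither consistency nor the use of all block lengths can simply be dropped from (\ref{Chain}).

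Section \ref{secExcess} contains the pathwise excess bound. We derive (\ref{Chain}) from it in Section \ref{secLower} and prove the converse in Section \ref{secValid}. The restarted code is constructed in Section \ref{secRestart}.

\section{The pathwise excess bound}
\label{secExcess}

The following lemma replaces inequality (\ref{Excess}).

\begin{lemma}
  \label{theoDoubling}
  Let $F$ be stationary ergodic, let $G$ be an event, and let $0<b<1$ and $K>0$. Consider random variables $0\le f_1\le f_2\le\dots$ such that $f_n/n\to 0$ almost surely and
  \begin{align}
    \label{Doubling}
    f_{2n}(\omega)\ge f_n(\omega)+f_n(\sigma^n\omega)-Kn^b
    \quad\text{whenever $\omega\in G$ and $\sigma^n\omega\in G$.}
  \end{align}
  Then $\hilb f_n\le b$ almost surely on $G$.
\end{lemma}
\begin{proof}
  Assume the contrary. By monotonicity, there are $b'>b$ and a subset of $G$ of measure $p>0$ on which $f_{2^j}\ge 2^{jb'}$ for infinitely many $j$. Condition (\ref{Doubling}) passes to subsets, so we replace $G$ with this subset.

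  Let $g(\omega)=\min\{i\ge 1:\sigma^i\omega\in G\}$. Kac's formula \cite{Kac47} states that $\int_G g\,dF=1$. Hence we can choose $g_0$ such that
  \begin{align}
    \label{Gaps}
    \int_G g\,\mathbf{1}\{g>g_0\}\,dF<p/32.
  \end{align}
  Take $j_0\ge 2$ such that $m=2^{j_0}\ge 32g_0/p$. Below we impose further lower bounds on $j_0$, which depend only on $p$, $b$, $b'$, and $K$. For $\omega\in G$, let $\iota(\omega)$ be the least $j\ge j_0$ with $f_{2^j}(\omega)\ge 2^{jb'}$. Choose $j_1$ such that
  \begin{align}
    \label{Scales}
    F(G\cap\{\iota\le j_1\})>p/2.
  \end{align}
  Fix $\omega\in G$ for which $f_n(\omega)/n\to 0$ and the ergodic averages converge to the left sides of (\ref{Gaps}) and (\ref{Scales}). Put
  \begin{align}
    A=\{t\ge 0:\sigma^t\omega\in G\},\qquad
    A_j=\{t\in A:\iota(\sigma^t\omega)=j\}.
  \end{align}
  For an integer interval $J=[a,e)$ with $a\in A$, write $f(J)=f_{e-a}(\sigma^a\omega)$. If $c\in A$ and $a<c\le(a+e)/2$, then monotonicity and (\ref{Doubling}) give
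  \begin{align}
    \label{Split}
    f(J)\ge f([a,c))+f([c,2c-a))-K|J|^b.
  \end{align}

  \emph{A tree of intervals.} For a large $n$, we build a tree with root $[0,n)$. Nodes shorter than $m$ have no children. For a node $J=[a,e)$ with $|J|\ge m$, let $c=c(J)$ be the largest element of $A$ in $[a,(a+e)/2]$. The points of $[2c-a,e)$ are declared \emph{lost}. If $c>a$, the node gets the left child $[a,c)$ and the right child $[c,2c-a)$. If $c=a$, the whole node is lost and has no children.

  A child is at most half as long as its parent, so the nodes with lengths in any range $[r,2r)$ are disjoint. Summing over $r=s,2s,4s,\dots$, we obtain for $s\ge m$ that
  \begin{align}
    \label{Counting}
    \#\{J:|J|\ge s\}\le\frac{2n}{s},
    \qquad
    \sum_{|J|\ge s}|J|^b\le\kappa ns^{b-1},
    \qquad
    \kappa=\frac{2^b}{1-2^{b-1}}.
  \end{align}

  \emph{Few points are lost.} A node $J$ loses $a+e-2c<2g(\sigma^c\omega)$ points. A given $t$ equals $c(J)$ for at most two nodes. Indeed, the nodes containing $t$ form a chain. After the first one with $c(J)=t$, all of them begin at $t$, and a second one with $c(J)=t$ ends the chain. Thus, for large $n$, the number of lost points is at most
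  \begin{align}
    2g_0\cdot\frac{2n}{m}
    +4\sum_{t\in A,\ t<n}g(\sigma^t\omega)\mathbf{1}\{g(\sigma^t\omega)>g_0\}
    \le\frac{pn}{4}.
  \end{align}
  By (\ref{Scales}) and $\sum_{j\ge 2}j^{-2}<1$, there is $j\in[j_0,j_1]$ such that at least $pn/(4j^2)$ points of $A_j\cap[0,n)$ are not lost.

  \emph{Cutting the tree.} Put $\ell=2^j$ and $s=j^3\ell$. We may assume $n\ge j_1^32^{j_1}\ge s$. Let $\mathcal{J}$ be the family of maximal nodes shorter than $s$. It covers all points that are not lost, and $\#\mathcal{J}\le 4n/s$ by (\ref{Counting}). Iterating (\ref{Split}) and using $f\ge 0$, we get
  \begin{align}
    \label{Root}
    f_n(\omega)\ge\sum_{J\in\mathcal{J}}f(J)-K\kappa ns^{b-1}.
  \end{align}
  For $J\in\mathcal{J}$, consider the branch $J_0=J,J_1,J_2,\dots$ of successive right children, stopped at the first node that is shorter than $\ell$ or has no children. The branch has at most $k=3\log j+2$ nodes. Call a point \emph{marginal} if it is among the first $\ell$ points of a node of such a branch. If $j_0$ is large enough, the number of marginal points is at most
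  \begin{align}
    \frac{4n}{s}\,k\ell=\frac{4nk}{j^3}\le\frac{pn}{8j^2}.
  \end{align}
  Hence at least $pn/(8j^2s)$ intervals $J\in\mathcal{J}$ contain a point $t\in A_j$ that is neither lost nor marginal.

  Consider such $J$ and $t$. All points of the last node of the branch are lost or marginal. So $t$ lies in the left child of some $J_i=[a,e)$, and $t\ge a+\ell$. We apply (\ref{Split}) along $J_0,\dots,J_{i-1}$, and then to $J_i$ with $t$ in the role of $c$. For $j_0$ large enough this yields
  \begin{align}
    f(J)\ge f([t,2t-a))-kKs^b\ge f_\ell(\sigma^t\omega)-kKs^b\ge\ell^{b'}/2.
  \end{align}
  Substituting into (\ref{Root}), again for $j_0$ large enough, we obtain
  \begin{align}
    f_n(\omega)\ge\frac{n}{s}\left(\frac{p\,\ell^{b'}}{16j^2}-K\kappa s^b\right)
    \ge\frac{n}{s}\ge\frac{n}{j_1^32^{j_1}}.
  \end{align}
  Since $j_1$ does not depend on $n$, this contradicts $f_n(\omega)/n\to 0$.
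\end{proof}

\section{The lower bound for codewise exponent $\gamma$}
\label{secLower}

We will apply Lemma \ref{theoDoubling} to the running maximum of the redundancy.

\begin{definition}[redundancy exponent]
  For a stationary ergodic $F$ and a distribution $P$, put
  \begin{align}
    R^P(w)=H^P(w)-H^F(w),\qquad \rho_P=\hilb R^P(X_1^n).
  \end{align}
  We say that $P$ is $F$-efficient if $\limsup_n R^P(X_1^n)/n\le 0$ holds $F$-almost surely.
\end{definition}

\emph{Remark:} A strongly universal distribution is $F$-efficient for each $F$ by the Shannon-McMillan-Breiman theorem. If $P$ is $F$-efficient, then $F(w)>0$ implies $P(w)>0$. Hence all terms of the identity
\begin{align}
  \label{Identity}
  I^P(u;v)-I^F(u;v)=R^P(u)+R^P(v)-R^P(uv)
\end{align}
are finite for all adjacent blocks $u$ and $v$ on a shift-invariant set of full measure. We work on this set.

The next lemma is a variant of Barron's inequality \cite[Theorem 3.1]{Barron85}. It is here that consistency matters. Empty blocks are allowed, so the lemma also bounds $R^P$ and $I^F$ from below by $-7\log n$.

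\begin{lemma}
  \label{theoMonotone}
  Let $P$ be an $F$-efficient distribution. Then $F$-almost surely, for all large $n$, the blocks contained in $X_{-n+1}^n$ satisfy the following:
  \begin{enumerate}
  \item[i)] $R^P(u)\le R^P(v)+7\log n$ if $u$ is a prefix of $v$, and also if $P$ is stationary and $u$ is any subblock of $v$;
  \item[ii)] $I^F(u;v)\le I^F(u';v')+7\log n$ if $v'$ directly follows $u'$, $u$ is a suffix of $u'$, and $v$ is a prefix of $v'$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Fix the positions of the blocks. Summing over strings of positive $F$-probability, we have in the respective cases
  \begin{align}
    \E_F 2^{R^P(u)-R^P(v)}&=\sum_v F(u)\frac{P(v)}{P(u)}\le 1,
    \\
    \E_F 2^{I^F(u;v)-I^F(u';v')}&=\sum_{u'v'}F(uv)\frac{F(u')}{F(u)}\frac{F(v')}{F(v)}\le 1.
  \end{align}
  By the Markov inequality, each claimed bound fails with probability at most $n^{-7}$. There are $O(n^5)$ choices of the positions, so the Borel-Cantelli lemma applies.
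\end{proof}

\begin{lemma}
  \label{theoErgodic}
  If $P$ is an $F$-efficient distribution, then $F$-almost surely $\rho_P\le 1$ and
  \begin{align}
    \label{MaxBound}
    \gamma_P\ge\max\{\gamma_F,\rho_P\}.
  \end{align}
  If $P$ is also stationary, then (\ref{MaxBound}) is an equality and $\rho_P$ is $F$-almost surely constant.
\end{lemma}
\begin{proof}
  Put $f_n=\max_{0\le i\le n}R^P(X_1^i)$. These variables are nonnegative and nondecreasing, and $f_n/n\to 0$. In particular $\rho_P\le 1$. For a rational $b\in(0,1)$ and an integer $K\ge 1$, let $G_{b,K}$ be the event that for all $n\ge 1$,
  \begin{align}
    I^P_n-I^F_n\le Kn^b
    \quad\text{and}\quad
    f_n\le R^P(X_1^n)+Kn^b.
  \end{align}
  By Lemma \ref{theoMonotone}, the union $\bigcup_K G_{b,K}$ contains $\{\gamma_P<b\}$ up to a null set.

  Let $\omega,\sigma^n\omega\in G_{b,K}$, $u=X_1^n(\omega)$, and $v=X_{n+1}^{2n}(\omega)$. The pair $(u,v)$ is the value of $(U_n,V_n)$ at $\omega$ in the initial convention and at $\sigma^n\omega$ in the centered one. In both cases (\ref{Identity}) gives
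  \begin{align}
    f_{2n}(\omega)\ge R^P(u)+R^P(v)-Kn^b\ge f_n(\omega)+f_n(\sigma^n\omega)-3Kn^b.
  \end{align}
  Lemma \ref{theoDoubling} yields $\rho_P\le b$ almost surely on $G_{b,K}$. Therefore $\rho_P\le\gamma_P$ almost surely.

  Next, by (\ref{Identity}) and Lemma \ref{theoMonotone}(i),
  \begin{align}
    \label{FbyP}
    I^F_n\le I^P_n+R^P(U_nV_n)+O(\log n).
  \end{align}
  In the initial convention, this implies $\gamma_F\le\max\{\gamma_P,\rho_P\}=\gamma_P$.

  For the remaining claims, let $r$ be the essential infimum of $\rho_P$ and take any $b>r$. For some $K$, the event $B$ that $R^P(X_1^n)\le Kn^b$ for all $n$ has positive probability. By the ergodic theorem, almost surely for each large $n$ there is $n'\in[n,2n]$ with $\sigma^{-n'}\omega\in B$. Then
  \begin{align}
    \label{Shifted}
    R^P(X_{-n'+1}^i)\le K(4n)^b\quad\text{for } 0\le i\le 2n.
  \end{align}
  In the centered convention, Lemma \ref{theoMonotone}(ii), (\ref{FbyP}), and (\ref{Shifted}) give
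  \begin{align}
    I^F_n\le I^F_{n'}+O(\log n)\le I^P_{n'}+O(n^b).
  \end{align}
  Letting $b$ decrease to $r$, we get $\gamma_F\le\max\{\gamma_P,r\}=\gamma_P$. This proves (\ref{MaxBound}).

  Finally, let $P$ be stationary. By (\ref{Shifted}) and Lemma \ref{theoMonotone}(i), we have $|R^P(u)|=O(n^b)$ uniformly over the subblocks $u$ of $X_{-n+1}^{2n}$. Hence $\rho_P=r$ almost surely, and (\ref{Identity}) gives $\gamma_P\le\max\{\gamma_F,r\}$ in either convention.
\end{proof}

\begin{theorem}
  \label{theoLower}
  Let $Q$ be a stationary distribution with the random ergodic component $F$, and let $P$ be a strongly universal distribution. Then $Q$-almost surely
  \begin{align}
    \label{Main}
    \gamma_F\le\gamma_Q=\max\{\gamma_F,\rho_Q\}\le\max\{\gamma_F,\rho_P\}\le\gamma_P.
  \end{align}
  The last inequality is an equality if $P$ is stationary.
\end{theorem}
\begin{proof}
  We have $\E_Q[P(X_1^n)/Q(X_1^n)]\le 1$. By the Markov inequality and the Borel-Cantelli lemma, $Q$-almost surely for all large $n$,
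  \begin{align}
    H^Q(X_1^n)\le H^P(X_1^n)+2\log n.
  \end{align}
  The same holds $F$-almost surely for almost every component $F$. For these $F$, both $P$ and $Q$ are $F$-efficient and $\rho_Q\le\rho_P$. It remains to apply Lemma \ref{theoErgodic} to $P$ and to $Q$, and to integrate over $F$.
\end{proof}

\emph{Remark 1:} The plain and the preadapted switch distributions are strongly and weakly universal \cite[Theorems 1 and 3]{Switch}. Their asymptotic exponents on a single text therefore bound both the true exponent and their own redundancy exponent, almost surely.

\emph{Remark 2:} For stationary distributions, better compression never worsens the bound. Indeed, let $P$ and $P'$ be strongly universal distributions, with $P$ stationary. If $H^P(X_1^n)\le H^{P'}(X_1^n)+n^{o(1)}$ almost surely, then (\ref{Main}) gives $\gamma_P\le\gamma_{P'}$ almost surely.

\section{The valid statistics}
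\label{secValid}

Now we admit arbitrary methods of bounding the exponent, even those that inspect the whole infinite text.

\begin{definition}[valid statistic]
  A Borel function $T:\Omega\to[0,\infty]$ is called valid if $T\ge\gamma_Q$ holds $Q$-almost surely for every stationary distribution $Q$.
\end{definition}

\begin{theorem}
  \label{theoValid}
  A Borel function $T:\Omega\to[0,\infty]$ is valid if and only if there is a strongly universal distribution $P$ such that $T\ge\gamma_P$ holds $Q$-almost surely for every stationary $Q$. This $P$ can be chosen stationary and weakly universal.
\end{theorem}

The idea is as follows. By Theorem \ref{theoLower}, every prior on the sources with a small value of $T$ has a mixture with a small redundancy on almost all of them. We must turn this into one distribution that works for all of them.

Let $\mathcal{M}$ be the set of distributions with the topology of pointwise convergence. It is compact and metrizable, and the stationary ergodic distributions form a Borel subset $\mathcal{E}$. Fix $b\in(0,1)$. For $F\in\mathcal{E}$, $P\in\mathcal{M}$, and an integer $K\ge 1$, define
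\begin{align}
  \Gamma(F,P,K)&=\left\{F(X_1^n)\le 2^{Kn^b}P(X_1^n)\text{ for all }n\ge 1\right\},
  \\
  \mathcal{Z}(P,K)&=\left\{F\in\mathcal{E}:F(\Gamma(F,P,K))\ge 1/K\right\}.
\end{align}
These sets increase with $K$. The probability $F(\Gamma(F,P,K))$ is the infimum over $N$ of the sum of $F(w)$ over those $w\in\mathbb{A}^N$ whose prefixes satisfy the displayed inequality. It is thus upper semicontinuous in $(F,P)$, and the relation $F\in\mathcal{Z}(P,K)$ is closed in $\mathcal{E}\times\mathcal{M}$.

\begin{lemma}
  \label{theoMinimax}
  Let $\mathcal{U}\subset\mathcal{E}$ and $K\ge 1$. Suppose that for each finitely supported probability $\pi$ on $\mathcal{U}$ there is $P$ with $\pi(\mathcal{Z}(P,K))\ge 1/2$. Then $\mathcal{U}\subset\mathcal{Z}(P',4K)$ for some $P'\in\mathcal{M}$.
\end{lemma}
\begin{proof}
  The sets $\{P':F\in\mathcal{Z}(P',4K)\}$ are compact, so it suffices to treat a finite $\mathcal{U}$. Then there are finitely many sets $\mathcal{U}\cap\mathcal{Z}(P,K)$. The minimax theorem for finite games provides a finitely supported probability $\mu$ on $\mathcal{M}$ such that
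  \begin{align}
    \mu\{P:F\in\mathcal{Z}(P,K)\}\ge 1/2\quad\text{for all }F\in\mathcal{U}.
  \end{align}
  Put $P'=\int P\,d\mu$ and fix $F\in\mathcal{U}$. The variable $\phi(\omega)=\mu\{P:\omega\in\Gamma(F,P,K)\}$ takes values in $[0,1]$ and has $\E_F\phi\ge 1/(2K)$. Hence the event $\phi\ge 1/(4K)$ has $F$-probability at least $1/(4K)$. On this event, for all $n\ge 1$,
  \begin{align}
    F(X_1^n)\le 4K\cdot 2^{Kn^b}P'(X_1^n)\le 2^{4Kn^b}P'(X_1^n).
  \end{align}
  Thus $F\in\mathcal{Z}(P',4K)$.
\end{proof}

In the next proof we remove all small open sets and apply the Baire theorem. This device is known from the theory of packing dimension and of coverings by closed sets \cite{Tricot82,Solecki94}. Here the Baire theorem is used in the space of priors.

\begin{lemma}
  \label{theoCover}
  Let $\mathcal{C}\subset\mathcal{E}$ be Borel. Suppose that for each Borel probability $\pi$ on $\mathcal{C}$ there are $P$ and $K$ with $\pi(\mathcal{Z}(P,K))\ge 1/2$. Then $\mathcal{C}$ is covered by countably many sets $\mathcal{Z}(P,K)$.
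\end{lemma}
\begin{proof}
  Call a set small if it has such a cover. A Borel subset of a Polish space admits a finer Polish topology with the same Borel sets \cite[Theorem 13.1]{Kechris95}, and we equip $\mathcal{C}$ with one. The union of all small open sets is small, since the topology has a countable base. Suppose that its complement $\mathcal{Y}$ is nonempty. Then $\mathcal{Y}$ is Polish and none of its nonempty relatively open subsets is small.

  The probabilities on $\mathcal{Y}$, with weak convergence, form a Polish space in which the finitely supported ones are dense \cite[Section 17.E]{Kechris95}. By assumption, this space is the union of the sets
  \begin{align}
    \Pi_K=\{\pi:\pi(\mathcal{Z}(P,K))\ge 1/2\text{ for some }P\}.
  \end{align}
  Each $\Pi_K$ is closed. Indeed, let $\pi_i\to\pi$ and $\pi_i(\mathcal{Z}(P_i,K))\ge 1/2$. Passing to a subsequence, we have $P_i\to P$, and so $\pi_i\otimes\delta_{P_i}\to\pi\otimes\delta_P$. Since the relation $F\in\mathcal{Z}(P,K)$ is closed, the portmanteau theorem gives $\pi(\mathcal{Z}(P,K))\ge 1/2$.

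  By the Baire theorem, the interior of some $\Pi_K$ contains a finitely supported measure $\sum_i p_i\delta_{F_i}$. Hence the points $F_i$ have open neighborhoods $\mathcal{U}_i$ in $\mathcal{Y}$ such that $\sum_i p_i\pi_i\in\Pi_K$ whenever each $\pi_i$ is a probability on $\mathcal{U}_i$. At least one $\mathcal{U}_i$ satisfies the assumption of Lemma \ref{theoMinimax}. Otherwise we could choose every $\pi_i$ so that $\pi_i(\mathcal{Z}(P,K))<1/2$ for all $P$, and their mixture would lie outside $\Pi_K$. By Lemma \ref{theoMinimax}, this $\mathcal{U}_i$ is small, a contradiction. So $\mathcal{Y}$ is empty.
\end{proof}

\begin{trivlist}\item[]
  \noindent\textbf{Proof of Theorem \ref{theoValid}:}
  Sufficiency follows from Theorem \ref{theoLower}. Conversely, let $T$ be valid. For a rational $b\in(0,1)$, consider the Borel set
  \begin{align}
    \mathcal{C}_b=\{F\in\mathcal{E}:F(T<b)>0\}.
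  \end{align}
  A probability $\pi$ on $\mathcal{C}_b$ is the ergodic decomposition of $Q=\int F\,d\pi$. By Theorem \ref{theoLower} and validity, for $\pi$-almost every $F$ we have $\rho_Q\le\gamma_Q\le T$ with $F$-probability one. For these $F$ we get $F(\rho_Q<b)>0$, whence $F\in\mathcal{Z}(Q,K)$ for all large $K$. Thus $\pi(\mathcal{Z}(Q,K))\to 1$, and Lemma \ref{theoCover} applies to $\mathcal{C}_b$.

  Let $P_0$ be a mixture, with positive weights, of the plain switch distribution and of the countably many distributions that appear in the covers of all sets $\mathcal{C}_b$. Let $P_0^{[n]}$ be the stationary law obtained by concatenating independent $P_0$-distributed blocks of length $n$ and shifting the result by a uniform phase in $\{0,\dots,n-1\}$. The stationary distribution $P=\sum_{n\ge 1}P_0^{[n]}/(n(n+1))$ satisfies
  \begin{align}
    \label{Dominance}
    P(w)\ge\frac{P_0(w)}{n^2(n+1)}\quad\text{for }|w|=n\ge 1.
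  \end{align}
  So $P$ inherits strong and weak universality from the switch distribution.

  Let $F\in\mathcal{E}$. If $F\in\mathcal{C}_b$, then the cover of $\mathcal{C}_b$ and (\ref{Dominance}) give $F(\rho_P\le b)>0$. By Lemma \ref{theoErgodic}, $\rho_P$ is $F$-almost surely a constant not exceeding $1$. This constant is at most every rational $b\in(0,1)$ with $F(T<b)>0$, so $\rho_P\le T$ holds $F$-almost surely. Validity for $Q=F$ gives $\gamma_F\le T$. Using Lemma \ref{theoErgodic} once more, we obtain
  \begin{align}
    \gamma_P=\max\{\gamma_F,\rho_P\}\le T\qquad\text{$F$-almost surely.}
  \end{align}
  The ergodic decomposition extends this to all stationary $Q$.
  $\Box$
\end{trivlist}

\emph{Remark:} The proof uses validity for nonergodic sources, which is the setting adopted in \cite{Switch}. It is not constructive, and we do not claim that $P$ is computable.

\section{The restarted switch code}
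\label{secRestart}

It remains to show that the assumptions of Theorem \ref{theoLower} matter. Let $S$ be the plain switch distribution of \cite{Switch}. We will usually encode the two halves of a string independently, which makes their mutual information zero. Rare exceptions will suffice for universality.

\begin{definition}[restarted switch code]
  Put $k_m=2^{m^6}$ for $m\ge 1$. A seed is a set of marked strings. In the random seed, each string of length $k_m$ is marked with probability $m^{-2}$, all independently.

  Given a seed, we cut each nonempty string $w$ into $N(w)$ pieces by induction on its length. A string of odd length is a single piece. Let $w=uv$ with $|u|=|v|=n$. We call $u$ exceptional if $n\ge 2$ and at least one of the following holds:
  \begin{enumerate}
  \item[a)] the prefix and the suffix of $u$ of length $k_m$ are both marked, where $k_m\le n<k_{m+1}$;
  \item[b)] $N(u)>n/\log n$.
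  \end{enumerate}
  The pieces of $w$ are the pieces of $u$, followed by the single piece $v$ if $u$ is exceptional, and by the pieces of $v$ otherwise. The restarted switch code $C(w)$ is the product of the values of $S$ on the pieces of $w$.
\end{definition}

\emph{Remark:} For $|u|=|v|$ we have
\begin{align}
  \label{Recursion}
  C(uv)=
  \begin{cases}
    C(u)S(v) & \text{if $u$ is exceptional,}\\
    C(u)C(v) & \text{otherwise.}
  \end{cases}
\end{align}
By induction, $\sum_{|w|=n}C(w)=1$ and $\sum_{|v|=|u|}C(uv)=C(u)$. Therefore there is a unique distribution $C^*$ that agrees with $C$ on strings of length $1,2,4,8,\dots$

\begin{theorem}
  \label{theoUniversal}
  For every seed, the code $C$ and the distribution $C^*$ are strongly and weakly universal.
\end{theorem}
\begin{proof}
  Let $\nu(n)=\max_{|w|=n}N(w)/n\le 1$. For odd $n$ we have $\nu(n)=1/n$. Let $|u|=|v|=n\ge 2$. If $u$ is exceptional then $N(uv)=N(u)+1$, and otherwise $N(uv)\le n/\log n+N(v)$. In both cases
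  \begin{align}
    \nu(2n)\le\frac{\nu(n)}{2}+\frac{1}{2\log n}.
  \end{align}
  Hence $\limsup\nu(n)\le\frac12\limsup\nu(n)$, that is, $\nu(n)\to 0$.

  Fix a Markov distribution $M$ of order $k$ with positive transition probabilities and uniformly distributed first $k$ symbols. By \cite[Lemma 2]{Switch}, $S$ is positive and
  \begin{align}
    S(x_1^n)\ge\delta_k\prod_{i=k+1}^n B_k(i),\qquad n>k,
  \end{align}
  for a constant $\delta_k>0$. Here $B_{-1}(i)=1/D$ and $B_k(i)=(c'+B_{k-1}(i))/(c+1)$, where $c$ counts the earlier positions preceded by the context $x_{i-k}^{i-1}$ and $c'$ counts those among them that carry $x_i$. In particular, $B_{k-1}(i)\ge\eta:=D^{-1}n^{-k}$. If a context $y$ precedes $t$ positions, $t_a$ of which carry $a$, then these positions contribute at least
  \begin{align}
    \frac{\prod_{a:t_a>0}\eta\,(t_a-1)!}{t!}
    \ge\left(\frac{\eta}{n}\right)^D\frac{\prod_a t_a!}{t!}
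    \ge\left(\frac{\eta}{n}\right)^D\prod_a M(a|y)^{t_a},
  \end{align}
  because a multinomial probability does not exceed $1$. There are $D^k$ contexts. So for each $\epsilon>0$ there is $c_\epsilon$ such that $H^S(w)\le H^M(w)+\epsilon|w|+c_\epsilon$ for all $w$. Summing over the pieces, we obtain
  \begin{align}
    H^C(w)\le H^M(w)+\epsilon|w|+(c_\epsilon+k\log D)N(w).
  \end{align}
  Thus $C(w)\ge 2^{-o(|w|)}M(w)$ uniformly in $w$. Summing over the extensions of $w$ to the next power of two gives the same bound for $C^*$.

  For a stationary $Q$, the ratio $H^M(X_1^n)/n$ tends to $\E_Q[-\log M(X_{k+1}|X_1^k)]$ in expectation, and almost surely if $Q$ is ergodic. The infimum of this limit over $k$ and $M$ is $h_Q$. Since no code has expected length below the block entropy, both kinds of universality follow.
\end{proof}

As in \cite{Switch}, the depth $\mathbf{L}(w)$ is the length of the longest string that occurs in $w$ at two different positions. The depth condition below is mild. For instance, finite-energy processes have logarithmic depth \cite{Shields97}.

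\begin{theorem}
  \label{theoVanishing}
  Let $x\in\Omega$ satisfy $\mathbf{L}(x_{-n+1}^n)=O(n^\theta)$ for some $\theta<1$. Then for almost every seed, $I^C_n(x)=0$ for all large $n$. Consequently, if this depth condition holds $Q$-almost surely, then almost every seed is such that, $Q$-almost surely,
  \begin{align}
    \label{Vanishing}
    I^C_n=0\text{ for all large }n,
    \qquad
    I^{C^*}_{2^j}=0\text{ for all large }j.
  \end{align}
\end{theorem}
\begin{proof}
  By (\ref{Recursion}), it suffices to show that $u=U_n(x)$ is exceptional for finitely many $n$. If (a) holds for some $n\in[k_m,k_{m+1})$, then $x_1^{k_m}$ or $x_{-k_m+1}^0$ is marked, depending on the convention. This has probability $m^{-2}$, so it occurs for finitely many $m$.

  To treat (b), let $n\in[k_{m+1},k_{m+2})$ with $m$ large. Since $(m+2)^6/m^6\to 1$, the depth of $u$ is less than $k_m$. Let $r$ be the largest odd divisor of $n$. All pieces of $u$ have length at least $r$, so (b) can hold only if $r<\log n<(m+2)^6$. There are at most $(m+2)^{12}$ such values of $n$, and we fix one.

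  As $r\le k_m$, repeated halving divides $u$ into cells of a common length $\lambda\in[k_m,2k_m)$. Their number is a power of two, not smaller than $2^d$, where $d=(m+1)^6-m^6\ge 6m^5$. Number the cells from zero. Suppose that the binary digit of weight $2^i$ in the number of a cell equals $1$, where $0\le i<d$. Then the cell lies in the right half of a block $u_iv_i$ produced by the halving, with
  \begin{align}
    |u_i|=|v_i|=\lambda 2^i\in[k_m,k_{m+1}).
  \end{align}
  If $u_i$ satisfies (a), then $v_i$, and hence the cell, is contained in one piece of $u$.

  For a given cell the blocks $u_i$ are disjoint, and all substrings of $u$ of length $k_m$ are distinct. So the blocks $u_i$ satisfy (a) independently, each with probability at least $m^{-4}$. The $d$ digits of a uniformly chosen cell are independent and fair. Hence the expected fraction of cells not contained in one piece is at most
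  \begin{align}
    (1-m^{-4}/2)^d\le e^{-3m}.
  \end{align}
  Each piece is either a union of cells or a proper part of such a cell. Therefore $\E N(u)\le n(k_m^{-1}+e^{-3m})$. By the Markov inequality, the probability that (b) holds for some $n\in[k_{m+1},k_{m+2})$ is at most
  \begin{align}
    (m+2)^{18}(k_m^{-1}+e^{-3m}).
  \end{align}
  This is summable, which proves the first claim. The second follows by Fubini's theorem and the definition of $C^*$.
\end{proof}

Finally, we check that Theorem \ref{theoVanishing} covers sources that obey Hilberg's law. The source used below is a variant of D\k{e}bowski's Santa Fe and Oracle processes \cite{Vocabulary,Oracle}.

\begin{theorem}
  \label{theoExample}
  Let $D=6$ and $\beta,\gamma\in(0,1)$. There are a stationary distribution $Q$, a code $C_\gamma$, and a distribution $C^*$, the last two strongly and weakly universal, such that $Q$-almost surely
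  \begin{align}
    I^Q_n=n^{\beta+o(1)},
    \qquad
    I^{C_\gamma}_n=n^\gamma\text{ for large }n,
    \qquad
    I^{C^*}_{2^j}=0\text{ for large }j.
  \end{align}
\end{theorem}
\begin{proof}
  Put $\tau=2^{-1/\beta}<1/2$. Let $(W_i)_{i\in\mathbb{Z}}$ be IID with values $0,1,2$ taken with probabilities $\tau,\tau,1-2\tau$. Let $Y_i$ be the binary word $W_{t+1}^i$, where $t\le i$ is the last index with $W_t=2$. Take independent fair bits $Z_y$, indexed by binary words and independent of $(W_i)$. We define $Q$ as the law of $X_i=(W_i,Z_{Y_i})$.

  The depth of $X_{-n+1}^n$ is at most that of $W_{-n+1}^n$, which is almost surely $O(\log n)$. So we can fix a seed for which (\ref{Vanishing}) holds almost surely. The code
  \begin{align}
    C_\gamma(w)=C(w)\,2^{-|w|^\gamma/(2-2^\gamma)}
  \end{align}
  is universal in both senses and satisfies $I^{C_\gamma}_n=I^C_n+n^\gamma$. It remains to estimate $I^Q_n$.

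  Let $0<b<\beta$, $\ell=\lfloor b\log n\rfloor$, and $\zeta=(Z_y)_{|y|=\ell}$. Each pattern $2y$ with $y\in\{0,1\}^\ell$ has probability at least $(1-2\tau)n^{-b/\beta}$. Considering disjoint windows of length $\ell+1$ and applying the Borel-Cantelli lemma, we see that almost surely for large $n$ all these patterns occur in the $W$-parts of both $U_n$ and $V_n$. Then each of the blocks $w=U_n,V_n,U_nV_n$ determines $\zeta$, so that $Q(w)=2^{-2^\ell}Q(w|\zeta)$ and
  \begin{align}
    I^Q_n=2^\ell-\log\frac{Q(U_n|\zeta)Q(V_n|\zeta)}{Q(U_nV_n|\zeta)}.
  \end{align}
  The fraction has expectation at most $1$, so almost surely it is eventually at most $n^2$. Hence $I^Q_n\ge n^b/2-2\log n$ for large $n$.

  For the upper bound, let $T_n$ be the number of distinct words $Y_i$ with $-n<i\le 2n$. We have
  \begin{align}
    \E T_n\le\sum_{\ell\ge 0}2^\ell\min\{1,3n\tau^\ell\}=O(n^\beta).
  \end{align}
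  Since $T_n$ is nondecreasing, the Markov inequality and the Borel-Cantelli lemma along the powers of two give $T_n\le n^{\beta+o(1)}$ almost surely. Each of $U_n$ and $V_n$ is determined by at most $T_n$ bits $Z_y$ together with its $W$-part, extended leftwards to the nearest symbol $2$. Almost surely the extensions have length $O(\log n)$. On the other hand, $Q(U_nV_n)$ does not exceed the probability of the $W$-part of $U_nV_n$. Therefore $I^Q_n\le 2T_n+O(\log n)$.
\end{proof}

Taking $\gamma<\beta$, we see that a universal code may follow an exact power law on almost every text, with an exponent below the true one. This does not conflict with the inequality for expectations, which are then dominated by rare texts. The distribution $C^*$ satisfies $\gamma_{C^*}\ge\beta$ by Theorem \ref{theoLower}, but this cannot be seen at the lengths $2^j$. It also shows that the inequality $\gamma_Q\le\gamma_P$ becomes false if upper limits are replaced with lower limits, which is the other comparison asked about in \cite{Exponents}. Whether the powers of two suffice for the switch distribution itself is not decided here.

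\begin{thebibliography}{99}

\bibitem{Hilberg90}
W.~Hilberg, ``Der bekannte Grenzwert der redundanzfreien Information in Texten --- eine Fehlinterpretation der Shannonschen Experimente?'' \emph{Frequenz}, vol.~44, pp. 243--248, 1990.

\bibitem{Switch}
{\L}.~D\k{e}bowski, ``A preadapted universal switch distribution for testing Hilberg's conjecture,'' arXiv:1310.8511, 2013.

\bibitem{Exponents}
{\L}.~D\k{e}bowski, ``Hilberg exponents: New measures of long memory in the process,'' arXiv:1403.1757, 2014.

\bibitem{Vocabulary}
{\L}.~D\k{e}bowski, ``On the vocabulary of grammar-based codes and the logical consistency of texts,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~57, pp. 4589--4599, 2011.

\bibitem{Perigraphic}
{\L}.~D\k{e}bowski, ``Is natural language a perigraphic process? The theorem about facts and words revisited,'' arXiv:1706.04432, 2017.

\bibitem{Orders}
{\L}.~D\k{e}bowski, ``On a class of Markov order estimators based on PPM and other universal codes,'' arXiv:2003.04754, 2020.

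\bibitem{Steele89}
J.~M. Steele, ``Kingman's subadditive ergodic theorem,'' \emph{Ann.\ Inst.\ H.~Poincar\'e Probab.\ Statist.}, vol.~25, pp. 93--98, 1989.

\bibitem{Derriennic83}
Y.~Derriennic, ``Un th\'eor\`eme ergodique presque sous-additif,'' \emph{Ann.\ Probab.}, vol.~11, pp. 669--677, 1983.

\bibitem{MerhavFeder95}
N.~Merhav and M.~Feder, ``A strong version of the redundancy-capacity theorem of universal coding,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~41, pp. 714--722, 1995.

\bibitem{Ryabko}
D.~Ryabko, ``Universality of Bayesian mixture predictors,'' arXiv:1610.08249, 2016.

\bibitem{Kac47}
M.~Kac, ``On the notion of recurrence in discrete stochastic processes,'' \emph{Bull.\ Amer.\ Math.\ Soc.}, vol.~53, pp. 1002--1010, 1947.

\bibitem{Barron85}
A.~R. Barron, ``Logically smooth density estimation,'' Ph.D. dissertation, Stanford University, 1985.

\bibitem{Tricot82}
C.~Tricot, ``Two definitions of fractional dimension,'' \emph{Math.\ Proc.\ Cambridge Philos.\ Soc.}, vol.~91, pp. 57--74, 1982.

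\bibitem{Solecki94}
S.~Solecki, ``Covering analytic sets by families of closed sets,'' \emph{J.\ Symbolic Logic}, vol.~59, pp. 1022--1031, 1994.

\bibitem{Kechris95}
A.~S. Kechris, \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{Shields97}
P.~C. Shields, ``String matching bounds via coding,'' \emph{Ann.\ Probab.}, vol.~25, pp. 329--336, 1997.

\bibitem{Oracle}
{\L}.~D\k{e}bowski, ``A refutation of finite-state language models through Zipf's law for factual knowledge,'' \emph{Entropy}, vol.~23, article 1148, 2021.

\end{thebibliography}

\end{document}
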